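# A sharp volume threshold in the central limit theorem for α-mixing point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem of Biscio and Waagepetersen for non-stationary point processes on $\mathbb R^d$ requires the α-mixing coefficient between a small set and an arbitrarily large set at distance $s$ to be $O(s^{-d-\epsilon})$. We allow instead a bound $Cq^\kappa s^{-b}$, where $q$ is the volume of the large set. Under the corresponding moment and variance conditions, the theorem holds if $b>d\max(1,\kappa+1/2)$, and non-stationary counterexamples show that it fails at equality. Thus a factor $\sqrt q$ costs nothing, while every higher power requires faster decay. We also show that $\sqrt q$ is the exact growth, for $1\le q\le s^d$, for Neyman–Scott Cox processes with power-law kernels. Together with a further example, this shows that neither of the two mixing conditions in common use for point processes implies the other.

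*Keywords:* α-mixing, central limit theorem, counterexample, Neyman–Scott process, random field, subsampling.

## 1 Introduction

Let $\mathbf X$ be a point process on $\mathbb R^d$, and consider a statistic
$$T_W(\mathbf X)=\sum_{\mathbf l}f_{\mathbf l,W}(\mathbf X)$$
which adds local contributions from the cells meeting a window $W$. Its asymptotic normality is commonly derived from one of two conditions on the mixing coefficient $\alpha_{p,q}(s)$ between sets of volumes $p$ and $q$ at distance $s$. The method of Bolthausen (1982) uses, for a fixed $p$ and some $\epsilon>0$,
$$\alpha_{p,\infty}(s)=O(s^{-d-\epsilon}).\tag{1.1}$$
Blocking arguments, as in Prokešová and Jensen (2013) and Yang and Guan (2024), use versions of
$$\sup_{p>0}\alpha_{p,p}(s)/p=O(s^{-d-\epsilon}).\tag{1.2}$$
Biscio and Waagepetersen (2018), henceforth BW, prove under (1.1) a central limit theorem that needs neither stationarity nor regular windows. In their Section S2 they compare the two conditions and leave open whether some point process satisfies one but not the other.

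We determine how far the uniformity in the second volume in (1.1) can be relaxed. Suppose only that $\alpha_{p,q}(s)\le Cq^\kappa s^{-b}$ for a fixed $p$. We prove that the critical exponent is
$$b_*(\kappa)=d\max(1,\kappa+\tfrac12).\tag{1.3}$$
The theorem of BW, with $b-d$ in the role of $\epsilon$ in their moment condition, holds for $b>b_*(\kappa)$ and fails for $b=b_*(\kappa)$. The case $\kappa=1/2$ strengthens their theorem at no cost. The case $\kappa=1$ is a common weakening of (1.1) and (1.2), and it suffices exactly when $\epsilon>d/2$.

Earlier theorems in which one of the two sets stays small, including those of Dedecker (1998) and Jenish and Prucha (2009), let the other set be infinite. Theorems that allow a volume factor, such as Takahata (1983), assume a bound for two large sets. Inserting our hypothesis directly into Bolthausen's argument would require $b>d(2\kappa+1)$, which is twice the correct value when $\kappa\ge1/2$. Poinas et al. (2019) avoid (1.1) by assuming association. We know of no earlier determination of (1.3).

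Our proof approximates a long sum by random samples of its terms, as in Maurey's empirical method (Pisier, 1981). A sample of size $q$ estimates the average with error $q^{-1/2}$, which cancels a factor $\sqrt q$ in the mixing bound. We then use martingale approximation, in the tradition of Gordin (1969), separately at each dyadic scale.

Section 2 fixes notation. Section 3 states the limit theorem and a consequence for subsampling, and Section 4 gives the counterexamples. Section 5 settles the comparison of (1.1) and (1.2), and Section 6 is a short discussion. All proofs are in the Appendix.

## 2 Mixing coefficients and additive statistics

Distances $\mathrm d(\cdot,\cdot)$ refer to the maximum norm. Depending on its argument, $|\cdot|$ is this norm, volume or cardinality. For σ-algebras $\mathcal F,\mathcal G$, let $\alpha(\mathcal F,\mathcal G)=\sup|P(F\cap G)-P(F)P(G)|$ over $F\in\mathcal F$, $G\in\mathcal G$. For Borel sets put $\alpha(A,B)=\alpha(\sigma(\mathbf X\cap A),\sigma(\mathbf X\cap B))$ and
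$$\alpha_{p,q}(s)=\sup\{\alpha(A,B):|A|\le p,\ |B|\le q,\ \mathrm d(A,B)\ge s\}.$$
We write $\mathbf X(A)$ for the number of points in $A$. The letters $c,C$ denote positive constants that may change between occurrences, and $\asymp$ means equality up to such constants. We use the standard inequalities (Doukhan, 1994)
$$|\operatorname{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty,\qquad|\operatorname{Cov}(U,V)|\le8\alpha^{1-2/\rho}\|U\|_\rho\|V\|_\rho,\tag{2.1}$$
where $U,V$ are real, $\alpha=\alpha(\sigma(U),\sigma(V))$ and $\rho>2$.

The statistics are those of BW. Partition $\mathbb R^d$ into cubes $C_n(\mathbf l)$ of side $s_n\ge1$ centred at $s_n\mathbf l$, $\mathbf l\in\mathbb Z^d$. Let $\mathcal D_n(W)$ index the cubes that meet $W$. For bounded windows $W_n$ put $\mathcal D_n=\mathcal D_n(W_n)$ and
$$T_{W_n}(\mathbf X)=\sum_{\mathbf l\in\mathcal D_n}Z_n(\mathbf l),\qquad\Sigma_n=\operatorname{Var}T_{W_n}(\mathbf X).$$
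Here $Z_n(\mathbf l)=f_{n,\mathbf l,W_n}(\mathbf X)$ is a vector of fixed dimension, determined by the points of $\mathbf X\cap W_n$ within a fixed distance $R$ of $C_n(\mathbf l)$. Let $v_n=(s_n+2R)^d$. We speak of *unit cells* when $s_n=1$.

## 3 Central limit theorem with a volume factor

For $\kappa\ge0$ and $b\ge d$, consider the following assumptions.

- **(A1)** $|\mathcal D_n|\to\infty$.
- **(A2)** There is $C$ such that $\alpha_{2v_n,\,qv_n}(ts_n)\le Cq^\kappa t^{-b}$ for all $n$ and all $q,t\ge1$.
- **(A3)** $\sup_n\sup_{\mathbf l\in\mathcal D_n}\mathbb E|Z_n(\mathbf l)-\mathbb EZ_n(\mathbf l)|^{2+\tau}<\infty$ for some $\tau>2d/(b-d)$. If $b=d$, this is required for every $\tau>0$.
- **(A4)** The smallest eigenvalue of $\Sigma_n/|\mathcal D_n|$ has a positive lower limit.

**Theorem 3.1.** *If (A1)–(A4) hold with $b>b_*(\kappa)$, then*
$$\Sigma_n^{-1/2}\big(T_{W_n}(\mathbf X)-\mathbb ET_{W_n}(\mathbf X)\big)\xrightarrow{\ distr.\ }\mathcal N(0,I).\tag{3.1}$$

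**Remark 3.2.** Assumptions $(\mathcal H1)$–$(\mathcal H4)$ of BW imply (A1)–(A4) with $\kappa=0$ and $b=d+\epsilon$. Hence Theorem 3.1 contains their Theorem 3.1, including the growing cells used for kernel estimators. Condition (1.2) implies (A2) with $\kappa=1$ and $b=d+\epsilon$.

The same hypotheses serve for subsampling. Take unit cells, a real statistic and rectangular windows. Let $\mathcal B_n$ be the family, assumed non-empty, of integer translates of a rectangle $B_n$ that lie in $W_n$. Put $\Psi_B=T_B(\mathbf X)/|\mathcal D_n(B)|^{1/2}$. The estimator $\hat\varsigma_n$ of BW is the empirical variance of $(\Psi_B)_{B\in\mathcal B_n}$.

**Corollary 3.3.** *Assume (A2) with $b>b_*(\kappa)$. Suppose that the $T_B(\mathbf X)$ are centred and that their summands satisfy (A3) uniformly in $B\in\mathcal B_n$. Suppose also that, in some coordinate direction, the side $k_n$ of $B_n$ tends to infinity and is of smaller order than the side of $W_n$. Then*
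$$\mathbb E\Big|\hat\varsigma_n-\frac1{|\mathcal B_n|}\sum_{B\in\mathcal B_n}\operatorname{Var}\Psi_B\Big|\to0.$$

The first part of assumption $(\mathcal S3)$ of BW says that this average variance approaches $\Sigma_n/|\mathcal D_n|$. For consistency in probability in this setting, their additional moment and mixing assumptions $(\mathcal S2)$, $(\mathcal S5)$ and $(\mathcal S6)$ can therefore be dropped.

## 4 Optimality of the threshold

In this section $T_W(\mathbf X)=\mathbf X(W)$, with unit cells and $R=0$.

**Theorem 4.1.** *For every $\kappa\ge0$ there are a point process and increasing cubes $W_n$ such that (A1)–(A4) hold with $b=b_*(\kappa)$ and (3.1) fails. More precisely, there are simple non-stationary processes as follows, whose cell counts have uniformly bounded moments of each order.*

*(a) For each integer $k\ge2$, there is a process whose joint intensities of orders $1,\dots,k$ are identically one and which satisfies*
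$$\alpha_{p,q}(s)\le C\sqrt p\;q^\kappa s^{-d(\kappa+1/2)},\qquad 0<p\le q,\quad s\ge1,\quad0\le\kappa\le k/2,\tag{4.1}$$
*but for which the left side of (3.1) converges to a non-Gaussian law.*

*(b) There is a process with $\alpha_{\infty,\infty}(s)=O(s^{-d})$ and $\Sigma_n=2|W_n|$ for which the left side of (3.1) converges to $\mathcal N(0,1/2)$.*

Part (a) covers $\kappa\ge1/2$, and part (b) covers $\kappa\le1/2$. In (a) we change the law of a count while keeping its first moments. This device recalls the cell process of Baddeley and Silverman (1984) and the tuplewise independent sequences of Bradley and Pruss (2009). What is new is the estimate (4.1), which matches Theorem 3.1. Part (b) uses the classical mechanism of variance carried by rare events (compare Herrndorf, 1983) and is included to complete the range of $\kappa$.

## 5 Comparison of the two usual mixing conditions

Let $\mathbf X$ be a Neyman–Scott Cox process. Its parents form a Poisson process of intensity $\lambda>0$, and a parent $y$ produces an independent Poisson process $\Xi_y$ with intensity function $k(\cdot-y)$. Assume
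$$k(x)\asymp(1+|x|)^{-\gamma},\qquad\gamma>d.\tag{5.1}$$

**Theorem 5.1.** *Under (5.1), uniformly in $s\ge1$ and $p,q\in[1,\infty]$,*
$$\alpha_{p,q}(s)\asymp s^{-\gamma}\sqrt{\min(p,s^d)\min(q,s^d)}.$$
*The upper bound holds for all $p,q>0$.*

Hence (1.2) always holds for these processes, and so does (A2) with $\kappa=1/2$ and $b=\gamma$. In contrast, (1.1) holds with $p\ge1$ if and only if $\gamma>3d/2$. The version uniform in $p$, which BW assume for growing cells, holds if and only if $\gamma>2d$.

The planar Cauchy cluster process (Jalilian et al., 2013) has $\gamma=3$, so $\alpha_{p,\infty}(s)\asymp s^{-2}$ for fixed $p\ge1$. This standard model satisfies (1.2) and violates (1.1).

For comparison, the bounds of Poinas et al. (2019, Proposition 2.8) are here of order $pq\,s^{-\gamma}$ and $p\,s^{d-\gamma}$. Their Theorem 3.1 already gives asymptotic normality for these models with fixed cells, through association. The contribution of Theorem 5.1 is the exact mixing rate.

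The reverse implication also fails. Lattice examples separating mixing conditions with cardinality constraints were given by Bradley (1993).

**Theorem 5.2.** *There is a simple non-stationary point process of constant intensity that satisfies (1.1) for all $p<\infty$ and $\epsilon>0$, while $\sup_{p>0}\alpha_{p,p}(s)/p$ is not $O(s^{-a})$ for any $a>0$.*

## 6 Discussion

Among power weights, $\sqrt q$ is the largest that can be placed in (1.1) for every $\epsilon>0$. By Theorem 5.1 it is also the smallest that admits all the processes (5.1) with some $b>d$. Indeed, taking $q=s^d$ forces $b\le\gamma-d(1/2-\kappa)$.

The counterexamples of Section 4 lie within the framework of BW. Those in part (a) share any prescribed number of joint intensities with a stationary Poisson process, but they are not strictly stationary. We do not determine the threshold for a strictly stationary process and a fixed translation-invariant statistic.

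## A Proofs of Theorem 3.1 and Corollary 3.3

We reduce the problem to the following result for sequences, which is proved in Section B. The lemmas are collected in Section E. We write $Y_I=(Y_i)_{i\in I}$ and $S_I=\sum_{i\in I}Y_i$.

**Theorem A.1.** *Fix $C_0$, $\kappa\ge1/2$ and $0<\delta\le1$, and put $\beta=\kappa+1/2+\delta$. Consider a triangular array whose rows $Y_1,\dots,Y_N$, with $N=2^L\to\infty$, are centred, bounded by one, and satisfy*
$$\alpha(\sigma(Y_I),\sigma(Y_J))\le C_0|J|^\kappa\,\mathrm d(I,J)^{-\beta}\quad\text{for disjoint }I,J\text{ with }|I|\le2.\tag{A.1}$$
*If the row sums $S$ satisfy $\operatorname{Var}(S)/N\to\sigma^2$, then $S/\sqrt N\to\mathcal N(0,\sigma^2)$ in distribution.*

*Proof of Theorem 3.1.* We may increase $\kappa$ to $1/2$ if it is smaller, since this leaves $b_*$ unchanged. First let the $Z_n(\mathbf l)$ be real and centred, and put $U_n=|\mathcal D_n|^{-1/2}\sum_{\mathbf l}Z_n(\mathbf l)$. Using only (A1)–(A3), we show that $\operatorname{Var}U_n$ is bounded and that
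$$\mathbb Ee^{iuU_n}-\exp(-u^2\operatorname{Var}U_n/2)\to0,\qquad u\in\mathbb R.\tag{A.2}$$

If two index sets are at distance $t\ge2+4R$, the corresponding enlarged cells are at distance at least $ts_n/2$. Hence (A2) gives
$$\alpha\big(\sigma(Z_n(\mathbf l):\mathbf l\in I),\sigma(Z_n(\mathbf l):\mathbf l\in J)\big)\le C|J|^\kappa\,\mathrm d(I,J)^{-b},\qquad|I|\le2.\tag{A.3}$$
By (A3) we can choose $\rho\in(2,2+\tau)$ with $b(1-2/\rho)>d$. By (2.1), for every $E\subset\mathcal D_n$ and measurable $g$,
$$\operatorname{Var}\sum_{\mathbf l\in E}g(Z_n(\mathbf l))\le C|E|\max_{\mathbf l}\|g(Z_n(\mathbf l))\|_\rho^2.\tag{A.4}$$
In particular $\operatorname{Var}U_n$ is bounded.

Choose $a<1/d$ such that $\delta=ab-\kappa-1/2$ lies in $(0,1]$, and let $0<\varepsilon<1$. Lemma E.1 gives a subset of $\mathcal D_n$ that omits at most $\varepsilon|\mathcal D_n|$ sites and can be listed so that $\mathrm d(\mathbf l_i,\mathbf l_j)\ge c|i-j|^a$. Let $U_n'$ be obtained from $U_n$ by keeping only these sites, truncating the summands at $\pm1/\varepsilon$, and centring again. By (A.4) and $\rho<2+\tau$, we have $\sup_n\|U_n-U_n'\|_2\to0$ as $\varepsilon\to0$.

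Fix $\varepsilon$. Multiply the truncated summands by $\varepsilon/2$ and append zeros until their number is a power of two in $[|\mathcal D_n|,2|\mathcal D_n|)$. By (A.3), the resulting rows satisfy (A.1). Apply Theorem A.1 along subsequences on which $N/|\mathcal D_n|$ and the variances converge. This gives (A.2) for $U_n'$, and letting $\varepsilon\to0$ gives it for $U_n$.

In the vector case $\Sigma_n/|\mathcal D_n|$ is bounded. Along any subsequence on which it converges, the limit is positive definite by (A4). Then (A.2), the Cramér–Wold device and Slutsky's lemma give (3.1). □

*Proof of Corollary 3.3.* The proof of (A.2) applies to any finite index sets of growing size. Hence every sequence of variables $\Psi_B$, with $B\in\mathcal B_n$ and $n\to\infty$, has a subsequence converging to a normal law together with its second moments. Therefore the family of all $\Psi_B^2$ is uniformly integrable.

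Call $B,B'$ distant if $\mathrm d(B,B')\ge k_n$. The proportion of distant pairs tends to one. By (2.1) and (A.3), $\operatorname{Cov}(\Psi_B,\Psi_{B'})\to0$ uniformly over these pairs, so the average of the $\Psi_B$ tends to zero in $L^2$.

Apply (A.2) on $\mathcal D_n(B)\cup\mathcal D_n(B')$ to linear combinations of $\Psi_B$ and $\Psi_{B'}$. Every subsequential limit of distant pairs is then Gaussian with independent components. So for fixed $M$, the covariance of $\min(\Psi_B^2,M)$ and $\min(\Psi_{B'}^2,M)$ tends to zero uniformly over distant pairs. The average of the $\min(\Psi_B^2,M)$ thus has vanishing variance, and uniform integrability allows $M\to\infty$. □

## B Proof of Theorem A.1

Put $r=2+\delta$, take $\zeta$ from Lemma E.4, and set $\theta=\zeta(1-2/r)/4$. Let $I$ be an interval of at most $m$ indices, and let $J$ be a set of at most $m^{1+\zeta}$ indices preceding $I$. Then
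$$\|S_I\|_2\le C\sqrt m,\qquad\|S_I\|_r\le Cm^{1/2+\theta},\qquad\|\mathbb E(S_I\mid Y_J)\|_2\le Cm^{1/2-\zeta}.\tag{B.1}$$
The first bound follows from (2.1) and $\beta>1$. The others are Lemmas E.3 and E.4. The choice of $\theta$ ensures that
$$K^{2/r-1}m^{2\theta}\le Cm^{-2\theta}\quad\text{whenever }K\ge m^\zeta/4.\tag{B.2}$$
Let $V_k=N^{-1}\sum_IS_I^2$, where the sum is over the dyadic intervals of length $2^k$. Put $k_*=\lceil L/(1+\zeta)\rceil$.

**Comparison of consecutive scales.** Let $1/\zeta\le k<k_*$ and $m=2^k$. Writing $I^-,I^+$ for the left and right halves of $I$,
$$V_{k+1}-V_k=\frac2N\sum_{|I|=2m}S_{I^-}S_{I^+}.$$
Divide these intervals into consecutive groups of $K=2^{\lfloor\zeta k\rfloor-1}\ge m^\zeta/4$. A group covers $2Km\le m^{1+\zeta}\le N$ indices.

Within a group $I_1,\dots,I_K$, let $\mathcal F_j$ be generated by the variables of that group which precede $I_j^+$. Write
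$$S_{I_j^-}S_{I_j^+}=D_j+S_{I_j^-}\,\mathbb E(S_{I_j^+}\mid\mathcal F_j).$$
By (B.1), the last term has $L^1$ norm at most $Cm^{1-\zeta}$. The $D_j$ are martingale differences with $\|D_j\|_{r/2}\le Cm^{1+2\theta}$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum D_j|^u\le2\sum\mathbb E|D_j|^u$ for martingale differences and $1\le u\le2$. It gives $\|\sum_jD_j\|_1\le CK^{2/r}m^{1+2\theta}$. Summing over the groups and using (B.2),
$$\|V_{k+1}-V_k\|_1\le C\big(K^{2/r-1}m^{2\theta}+m^{-\zeta}\big)\le C2^{-2\theta k}.\tag{B.3}$$

**Convergence of the sum of squares.** For fixed $k_0$, expand $V_{k_0}$ into products $Y_iY_j$ and apply (A.1) with $|I|,|J|\le2$. This gives $\operatorname{Var}V_{k_0}=O(1/N)$. By (B.3), for every $k_0\ge1/\zeta$,
$$\limsup\|V_{k_*}-\mathbb EV_{k_*}\|_1\le C2^{-2\theta k_0},$$
so the left side is zero. Moreover,
$$|\mathbb EV_{k_*}-\operatorname{Var}(S)/N|\le C\sum_{t\ge1}\min(1,t2^{-k_*})\,t^{-\beta}\to0.$$
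Hence $V_{k_*}\to\sigma^2$ in $L^1$.

**Martingale approximation.** Now let $m=2^{k_*}$ and $K=N/m$, so that $m^\zeta/4\le K\le m^\zeta$. Let $S_1,\dots,S_K$ be the sums over the dyadic intervals of length $m$. Let $R_j$ be the conditional expectation of $S_j$ given all preceding variables, and put $M_j=S_j-R_j$. Since $N\le m^{1+\zeta}$, (B.1) and (B.2) give
$$N^{-1/2}\sum_j\|R_j\|_2\le Cm^{-\zeta/2},\qquad\Big\|N^{-1}\sum_jM_j^2-V_{k_*}\Big\|_1\le Cm^{-\zeta},$$
$$N^{-r/2}\sum_j\mathbb E|M_j|^r\le C\big(K^{2/r-1}m^{2\theta}\big)^{r/2}\to0.$$
Thus the maximum modulus of the martingale differences $M_j/\sqrt N$ tends to zero in $L^2$, and their sum of squares tends to $\sigma^2$ in probability. By McLeish (1974, Theorem 2.3), these two properties imply that their sum converges to $\mathcal N(0,\sigma^2)$ when $\sigma>0$. The first bound transfers this to $S/\sqrt N$. The case $\sigma=0$ is trivial. □

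## C Proof of Theorem 4.1

Let $W_0=\emptyset$, and for $n\ge1$ let $W_n$ be the centred cube of side $\ell_n=2^{n^2}\ell$, where $\ell$ is a large constant. Put $Q_n=W_n\setminus W_{n-1}$ and $N_n=|Q_n|$. Then $N_n\asymp\ell_n^d$ and $|W_{n-1}|=o(N_n)$. In both parts the restrictions $\mathbf X\cap Q_n$ are independent.

**Construction for (a).** Fix a non-zero smooth function $\chi$ supported in $[-1,1]$. Let $\pi_N$ be the Poisson probability function with mean $N$, and let $\Delta$ be the forward difference in $j$. Put
$$e_N(j)=c_0N^{k/2}\,\Delta^{k+1}\chi\Big(\frac{j-N}{\sqrt N}\Big),\qquad h_N=e_N/\pi_N.$$
For large $N$, $e_N$ is supported in $|j-N|\le2\sqrt N$. The mean value theorem gives $|e_N|\le Cc_0N^{-1/2}$ and $|\Delta e_N|\le Cc_0N^{-1}$. For $|j-N|\le3\sqrt N$ we have $\pi_N(j)\asymp N^{-1/2}$ and $\pi_N(j)/\pi_N(j+1)=1+O(N^{-1/2})$. So for a small fixed $c_0>0$ and all large $N$,
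$$|h_N|\le1,\qquad|\Delta h_N|\le CN^{-1/2},\qquad\sum_jj^ih_N(j)\pi_N(j)=0\quad(0\le i\le k).\tag{C.1}$$
The last identity follows by summation by parts.

Let $\Pi$ be a unit rate Poisson process. Give $\mathbf X\cap Q_n$ the density $1+h_{N_n}(\Pi(Q_n))$ with respect to the law of $\Pi\cap Q_n$.

**Moments and limit law.** Given their number, the points in $Q_n$ are independent and uniform. By (C.1), this number has the Poisson factorial moments up to order $k$. Hence the joint intensities up to order $k$ equal one, and $\Sigma_n=|W_n|$. A unit cell meets at most two of the $Q_n$, and each density is at most two, so cell counts have uniformly bounded moments.

By Riemann sums, $(\mathbf X(Q_n)-N_n)/\sqrt{N_n}$ converges to the law with density $\varphi+c_0\chi^{(k+1)}$, where $\varphi$ is the standard normal density. This law is not Gaussian, since its density equals $\varphi$ outside $[-1,1]$ but not everywhere. The contribution of $W_{n-1}$ has variance $o(N_n)$, so the standardised $\mathbf X(W_n)$ has the same limit.

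**Mixing.** Fix $n$, drop it from the notation, and put $H=h_N(\Pi(Q))$. We use the Poisson chaos expansion $H=\sum_jH_j$ (Last and Penrose, 2011). The kernel of $H_j$ is constant on $Q^j$, so $H_j$ is a multiple of the Charlier polynomial of degree $j$ in $\Pi(Q)$. Put $a_j=\mathbb EH_j^2$. By (C.1) and the isometry for the difference operator,
$$a_0=\dots=a_k=0,\qquad\sum_jja_j=N\,\mathbb E\big(\Delta h_N(\Pi(Q))\big)^2\le C.$$
For $E\subset Q$, conditioning on $\Pi\cap E$ restricts the kernels to $E^j$. Hence $H_E=\mathbb E(H\mid\Pi\cap E)$ satisfies $\mathbb EH_E^2=\sum_ja_j(|E|/N)^j$.

Let $A,B\subset Q$ be disjoint, with $|A|\le p$ and $|B|\le q$. Then
$$\|H_{A\cup B}-H_B\|_2^2=\sum_{j>k}a_j\Big[\Big(\frac{|A\cup B|}N\Big)^j-\Big(\frac{|B|}N\Big)^j\Big]\le C\frac{|A|}N\Big(\frac{|A\cup B|}N\Big)^k\le C\frac pN\Big(\frac qN\Big)^{2\kappa}.$$
The last step uses $|A\cup B|\le\min(N,2q)$ and $2\kappa\le k$.

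The pair $(\mathbf X\cap A,\mathbf X\cap B)$ has density $1+H_{A\cup B}$, whereas $1+H_B$ is the density of a product law. The two laws are therefore within $C\sqrt p\,q^\kappa N^{-\kappa-1/2}$ in total variation.

For general $A,B$ at distance at least $s$, the set $Q_n$ can meet both only if $\ell_n\ge s$. Lemma E.5 gives
$$\alpha(A,B)\le C\sqrt p\,q^\kappa\sum_{n:\ell_n\ge s}\ell_n^{-d(\kappa+1/2)},$$
and (4.1) follows.

**Part (b).** On $Q_n$, let $\mathbf X$ be Poisson with a random constant intensity. This intensity equals $0$ or $2$ with probability $1/(2N_n)$ each, and equals $1$ otherwise. Cell counts have uniformly bounded moments, and $\operatorname{Var}\mathbf X(Q_n)=2N_n$.

The law of $\mathbf X\cap Q_n$ is within $1/N_n$ of that of $\Pi\cap Q_n$ in total variation. Hence $(\mathbf X(W_n)-|W_n|)/\sqrt{2|W_n|}\to\mathcal N(0,1/2)$. Lemma E.5 gives $\alpha_{\infty,\infty}(s)\le3\sum_{\ell_n\ge s}N_n^{-1}\le Cs^{-d}$. □

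## D Proofs of Theorems 5.1 and 5.2

**Upper bound in Theorem 5.1.** Put $\mu=\int k$. By (5.1), there is $D\ge1$ such that
$$k(x)\le Dk(y)\quad\text{whenever }|y|\le2|x|+1.\tag{D.1}$$
It follows that
$$\int k(x-y)k(x'-y)\,dy\asymp(1+|x-x'|)^{-\gamma}.\tag{D.2}$$
For the upper estimate, note that one of $|x-y|$ and $|x'-y|$ is at least $|x-x'|/2$. For the lower estimate, integrate over $|y-x|\le1$.

The non-empty clusters form a Poisson process with intensity measure $\nu=\lambda\int P(\Xi_y\in\cdot)\,dy$ on the space of non-empty finite sets. Let $\mathcal H_A\subset L^2(\nu)$ be the closed subspace of functions $\xi\mapsto u(\xi\cap A)$ with $u(\emptyset)=0$, and let $P_A$ be the orthogonal projection onto it.

By Last and Penrose (2011, Theorem 1.1), square integrable functionals of this Poisson process satisfy
$$\operatorname{Cov}(F,G)=\sum_{j\ge1}\frac1{j!}\langle F_j,G_j\rangle_{L^2(\nu^j)},$$
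where $F_j$ is the expected $j$-th order difference of $F$. If $F$ depends only on $\mathbf X\cap A$ and $G$ only on $\mathbf X\cap B$, then $F_j\in\mathcal H_A^{\otimes j}$ and $G_j\in\mathcal H_B^{\otimes j}$. So $|\langle F_j,G_j\rangle|\le\|P_AP_B\|^j\|F_j\|\|G_j\|$, and the Cauchy–Schwarz inequality gives
$$\alpha(A,B)\le\|P_AP_B\|/4.\tag{D.3}$$
Chang and Chen (2024) make an analogous reduction for Lévy processes.

Let $u\in\mathcal H_A$, viewed as a symmetric function on each $A^j$, and put $w_j=\prod_{i=2}^jk(x_i-x_1)$. In $\|u\|^2=\lambda\int\mathbb Eu(\Xi_y\cap A)^2dy$, expand over the number of points and keep only $|y-x_1|\le1$. By (D.1),
$$\|u\|^2\ge c\sum_{j\ge1}\frac{D^{-j}}{j!}\int_{A^j}u^2w_j.\tag{D.4}$$

If $x_1$ is the point nearest to $y$, then $|x_i-x_1|\le2|x_i-y|$, so $k(x_i-y)\le Dk(x_i-x_1)$. By symmetry,
$$\mathbb E|u(\Xi_y\cap A)|\le\int_Ak(x_1-y)\tilde u(x_1)\,dx_1,\qquad\tilde u(x_1)=\sum_{j\ge1}\frac{jD^j}{j!}\int_{A^{j-1}}|u|\,w_j\,dx_2\cdots dx_j.$$
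Since $\sum_jj^2D^{3j}\mu^{j-1}/j!<\infty$, the Cauchy–Schwarz inequality and (D.4) give $\|\tilde u\|_{L^2(A)}\le C\|u\|$.

Let $v\in\mathcal H_B$, where $\mathrm d(A,B)\ge s$. The sets $\Xi_y\cap A$ and $\Xi_y\cap B$ are independent, so (D.2) yields
$$|\langle u,v\rangle|\le C\int_A\int_B\tilde u(x)\tilde v(x')(1+|x-x'|)^{-\gamma}\,dx'\,dx.$$
The kernel has integral at most $Cs^{-\gamma}\min(q,s^d)$ over $B$, and at most $Cs^{-\gamma}\min(p,s^d)$ over $A$. Schur's test and (D.3) prove the upper bound.

**Lower bound in Theorem 5.1.** By monotonicity we may assume $1\le p,q\le s^d$. Take cubes $A,B$ of volumes $p,q$ at distance $s$, with $A\cup B$ of diameter at most $3s$. For a small constant $t>0$, put $F=e^{it\mathbf X(A)/\sqrt p}$ and $G=e^{it\mathbf X(B)/\sqrt q}$. With $k_y(A)=\int_Ak(x-y)\,dx\le\mu$, define
$$\phi_A(y)=\exp\{k_y(A)(e^{it/\sqrt p}-1)\}-1=it\,p^{-1/2}k_y(A)(1+O(t)),$$
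and define $\phi_B$ likewise. The error term is uniform in $y,p,q,s$.

The generating functional of the parent process gives $\mathbb E(FG)=\mathbb EF\,\mathbb EG\,e^z$, where
$$z=\lambda\int\phi_A\phi_B=-t^2\Gamma(1+O(t)),\qquad\Gamma=\frac\lambda{\sqrt{pq}}\int k_y(A)k_y(B)\,dy.$$
By (D.2), $\Gamma\asymp s^{-\gamma}\sqrt{pq}\le1$. Since $\operatorname{Var}\mathbf X(A)\le\lambda(\mu+\mu^2)p$, we have $|\mathbb EF|\ge1/2$ for small $t$, and similarly for $G$. Applying (2.1) to real and imaginary parts,
$$16\,\alpha(A,B)\ge|\mathbb E(FG)-\mathbb EF\,\mathbb EG|\ge t^2\Gamma/8$$
for a sufficiently small fixed $t$. □

**Proof of Theorem 5.2.** Choose disjoint cubes $U_j,V_j$, $j\ge1$, of side $j^2$, with $\mathrm d(U_j,V_j)=t_j=\exp(j^{3/2})$. Put $\psi(U)=(-1)^{\Pi(U)}-e^{-2|U|}$, which is centred. Independently for each $j$, give $\mathbf X$ on $U_j\cup V_j$ the positive density $1+2^{-j}\psi(U_j)\psi(V_j)$ with respect to $\Pi$. Elsewhere let $\mathbf X$ be an independent unit rate Poisson process. The restriction to each single cube is Poisson, so the intensity is one.

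The variables $(-1)^{\mathbf X(U_j)}$ and $(-1)^{\mathbf X(V_j)}$ have covariance $2^{-j}(1-e^{-4|U_j|})^2$. By (2.1),
$$\alpha(U_j,V_j)/|U_j|\ge2^{-j-3}j^{-2d}=t_j^{-o(1)},$$
which proves the second assertion.

Now let $|A|\le p$ and $\mathrm d(A,B)\ge s\ge2$, and put $E=A\cup B$. For any cube $U$,
$$|\mathbb E(\psi(U)\mid\Pi\cap E)|\le2e^{-2|U\setminus E|}.$$
If $A$ meets a cube $U$ of side $j^2$, then $|U\setminus E|\ge\min(s,j^2)^d-p$. If $U_j\cup V_j$ meets both $A$ and $B$, then $t_j+2j^2\ge s$, so $j^2\ge c(\log s)^{4/3}$. For such $j$, the law of $\mathbf X$ on $E\cap(U_j\cup V_j)$ is therefore within $C2^{-j}\exp\{2p-c(\log s)^{4/3}\}$ of the Poisson law in total variation. Lemma E.5 gives $\alpha_{p,\infty}(s)\le C\exp\{2p-c(\log s)^{4/3}\}$. □

## E Lemmas

The first lemma uses the standard device of a randomly shifted dyadic grid.

**Lemma E.1.** *Let $0<a<1/d$ and $\varepsilon>0$. There is $c>0$ such that, after deleting at most $\varepsilon|\mathcal D|$ points, any finite $\mathcal D\subset\mathbb Z^d$ can be listed so that $\mathrm d(\mathbf l_i,\mathbf l_j)\ge c|i-j|^a$.*

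*Proof.* Take $L$ with $2^{Ld}>|\mathcal D|$. Consider the nested partitions of $\mathbb Z^d$ into cubes of side $2^k$, $0\le k\le L$, all shifted by one uniform element of $\{0,\dots,2^L-1\}^d$. Call a site $k$-bad if some site within distance $2^{adk}$ lies in another cube of side $2^k$. This has probability at most $2d\,2^{-(1-ad)k}$.

Choose $k_0\ge1$ so that these bounds sum to at most $\varepsilon$ over $k\ge k_0$. For some shift, at most $\varepsilon|\mathcal D|$ points are $k$-bad for some $k\in[k_0,L]$. Delete them, and list the others so that the points of each cube are consecutive.

If $2^{kd}\le|i-j|<2^{(k+1)d}$, then $\mathbf l_i$ and $\mathbf l_j$ lie in different cubes of side $2^k$. For $k\ge k_0$, their distance exceeds $2^{adk}\ge|i-j|^a/2$. For $k<k_0$, it is at least $1\ge2^{-k_0}|i-j|^a$. □

In Lemmas E.2–E.4 the setting is that of Theorem A.1, with $r=2+\delta$ and $\omega=\delta/(2\beta+2\kappa)$. Constants do not depend on the row.

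**Lemma E.2.** *Let $m\ge3$ be an integer, $|J|\le m$ and $\mathrm d(\{i\},J)\ge m^{1-\omega}$. If $g$ is 1-Lipschitz on $[-m,m]$, then $|\mathbb E[Y_i\,g(S_J)]|\le Cm^{-\delta/2}$.*

*Proof.* Pad the variables $Y_J$ with zeros to obtain a list $y_1,\dots,y_m$. Let $\xi_1,\xi_2,\dots$ be uniform on $\{1,\dots,m\}$, independent of each other and of the array. With $h=\lceil\log_2m\rceil$, put
$$T_{-1}=0,\qquad T_k=m2^{-k}\sum_{j\le2^k}y_{\xi_j}\quad(0\le k<h),\qquad T_h=S_J.$$
Let $G_k=g(T_k)-g(T_{k-1})$. Then $\mathbb E[Y_ig(S_J)]=\sum_{k=0}^h\mathbb E[Y_iG_k]$ and $|G_k|\le2m$.

Hoeffding's inequality, applied conditionally on the array, gives
$$P\big(|T_k-S_J|>m2^{-k/2}\log m\big)\le2e^{-(\log m)^2/2}.$$
Hence $|G_k|\le u_k:=3m2^{-k/2}\log m$, except with probability at most $4e^{-(\log m)^2/2}$.

Conditionally on the $\xi_j$, the variable $G_k\mathbf 1(|G_k|\le u_k)$ depends on at most $2^k$ of the variables $Y_J$. By (2.1) and (A.1),
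$$|\mathbb E[Y_iG_k]|\le4u_kC_02^{k\kappa}m^{-\beta(1-\omega)}+8me^{-(\log m)^2/2}.$$
As $\kappa\ge1/2$, the sum over $k$ is at most $C(\log m)^2m^{-\delta+\beta\omega}$. The claim follows because $\beta\omega<\delta/2$. □

**Lemma E.3.** *For every $\theta>0$ there is $C_\theta$ such that $\|S_I\|_r\le C_\theta|I|^{1/2+\theta}$ for all intervals $I$.*

*Proof.* Let $M(m)$ be the maximum of $\|S_I\|_r$ over intervals with at most $m$ elements. For integers $m\ge3$ and $K\ge2$, cut such an interval into $K$ consecutive pieces of length at most $\lceil m/K\rceil$. Remove the first $\lceil m^{1-\omega}\rceil$ elements of each piece, or the whole piece if it is shorter. The sum of the removed terms has $L^r$ norm at most $KM(2m^{1-\omega})$.

Let $S_1,\dots,S_K$ be the remaining sums, put $P_j=S_1+\dots+S_j$ with $P_0=0$, and let $P^*=\max_j\|P_j\|_r$. Since $2<r\le3$, Taylor's formula gives
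$$|x+y|^r\le|x|^r+r|x|^{r-2}xy+3\big(|x|^{r-2}y^2+|y|^r\big).$$
Apply this with $x=P_{j-1}$ and $y=S_j$. The function $|x|^{r-2}x$ is $2m^{r-2}$-Lipschitz on $[-m,m]$. By Lemma E.2, the absolute expectations of the linear terms sum to at most $Cm^{r-1-\delta/2}=Cm^{r/2}$. Hölder's inequality now gives
$$(P^*)^r\le Cm^{r/2}+3K\big\{(P^*)^{r-2}M(m/K)^2+M(m/K)^r\big\}.$$
Consequently, with $C_1$ independent of $K$,
$$M(m)\le C_1\sqrt m+C_1\sqrt K\,M(m/K)+KM(2m^{1-\omega}).$$

Choose $K$ with $C_1K^{-\theta}\le1/3$, and then $m_0\ge3$ with $K(2m_0^{-\omega})^{1/2}\le1/3$. Put $C_\theta=\max(3C_1,m_0)$. The bound $M(m)\le C_\theta m^{1/2+\theta}$ holds for $m\le m_0$ because $M(m)\le m$. It follows for larger $m$ by induction. □

**Lemma E.4.** *There is $\zeta\in(0,1)$ such that $\|\mathbb E(S_I\mid Y_J)\|_2\le Cm^{1/2-\zeta}$ whenever $I$ is an interval with $|I|\le m$ and $J$ is a set of at most $m^{1+\zeta}$ indices preceding $I$.*

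*Proof.* Suppose $|J|\le m^{1+\omega}$. The first $\lceil m^{1-\omega}\rceil$ terms of $I$ contribute at most $Cm^{(1-\omega)/2}$ in $L^2$. Let $U$ be the conditional expectation of the sum of the other terms.

By (2.1), $\|\mathbb E(Y_i\mid Y_J)\|_1\le4\alpha(\sigma(Y_i),\sigma(Y_J))$. Hence
$$\|U\|_1\le Cm^{1+\kappa(1+\omega)-\beta(1-\omega)}=Cm^{1/2-\delta/2}.$$
With $t=(r-2)/(2r-2)$, Hölder's inequality gives $\|U\|_2\le\|U\|_1^t\|U\|_r^{1-t}$. Lemma E.3 with $\theta=t\delta/4$ then yields $\|U\|_2\le Cm^{1/2-t\delta/4}$. Take $\zeta=\min(\omega/2,t\delta/4)$. □

**Lemma E.5.** *Suppose that $\mathbf X$ has independent restrictions to the sets $Q_n$ of a countable partition of $\mathbb R^d$. If the law of $(\mathbf X\cap A\cap Q_n,\mathbf X\cap B\cap Q_n)$ is within $\delta_n$ of a product law in total variation, then $\alpha(A,B)\le3\sum_n\delta_n$.*

*Proof.* Coupling independently for each $n$ shows that the law of $(\mathbf X\cap A,\mathbf X\cap B)$ is within $\sum_n\delta_n$ of a product law. Passing to that law changes each of $P(F\cap G)$, $P(F)$ and $P(G)$ by at most this amount. □
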